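\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\twosat}{\mathrm{2SAT}_3}
\newcommand{\dstcon}{\mathrm{3DSTCON}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\sloppy

\begin{center}
{\Large\bf Nearly Satisfying Assignments of 2CNF Boolean Formulas\\[1mm]
and the Linear Space Hypothesis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yamakami's linear space hypothesis (LSH) concerns 2CNF formulas in which each of the $N$ variables occurs at most three times. It asserts that no deterministic polynomial-time algorithm decides their satisfiability in $O(N^{1-a})$ space for any constant $a>0$. We ask whether memory can be saved by giving up some of the clauses. We prove that LSH is equivalent to the following apparently stronger statement: for no constant $a>0$ does a deterministic polynomial-time $O(N^{1-a})$-space algorithm output, for every satisfiable formula of this kind, an assignment that violates only $O(N^{1-a})$ clauses. The same equivalence holds for ordering an acyclic graph of size $N$ with $O(N^{1-a})$ backward edges. Under LSH, such algorithms also cannot find a matching or a vertex cover within $O(N^{1-a})$ of the optimum in $N$-vertex bipartite graphs of degree at most three. If LSH holds against bounded-error randomized algorithms as well, then even the value of the optimum cannot be estimated this accurately within these resources. Our proofs use the approximation algorithm to decode a short description of an exact set of reachable vertices.

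\medskip
\noindent{\bf keywords}: 2CNF Boolean formula, linear space hypothesis, sub-linear space, hardness of approximation, topological ordering, bipartite matching
\end{abstract}

\section{Motivation and an Overview of the Results}

\subsection{Exact Solutions of 2SAT$_3$ in Small Space}

Satisfiability of a 2CNF formula can be decided in linear time by searching its implication graph \cite{APT79}, but the search keeps a mark for every literal. Little is known about how to avoid these marks. The most space-efficient polynomial-time algorithm known for directed $s$-$t$ connectivity on $n$ vertices is that of Barnes, Buss, Ruzzo, and Schieber \cite{BBRS98}, which uses $n/2^{\Theta(\sqrt{\log n})}$ bits. See \cite{CDK26} for a recent account.

Call a 2CNF formula \emph{3-bounded} if every variable occurs in it at most three times, and let $\twosat$ be the satisfiability problem for such formulas. Yamakami \cite{Yam17} proposed the \emph{linear space hypothesis} (LSH): for no constant $a>0$ is $\twosat$ with $N$ variables solvable deterministically in polynomial time and $O(N^{1-a})$ space. The hypothesis has since been characterized by the state complexity of automata \cite{Yam18} and by several further exact decision problems \cite{Yam22}.

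\subsection{An Approximate Form of the Hypothesis}

Suppose that a formula is known to be satisfiable and that we are content with an assignment that violates $N^{0.99}$ of its clauses. The assignment is sent to an output tape, so its length is no obstacle. Does this relaxation save memory?

The usual padding argument says little. Given more than $N^{0.99}$ disjoint copies of one formula, the algorithm must satisfy some copy completely. Each copy has fewer than $N^{0.01}$ variables, however, so LSH yields in this way a space lower bound of only about $N^{0.01}$. Probabilistically checkable proofs \cite{Din07} do not apply directly either, because the constraints that they produce are not 2CNF clauses. The following statement therefore looks considerably stronger than LSH.

\begin{definition}[{\sc Approximate LSH}]\label{def:approx}
For no constant $a\in(0,1)$ is there a deterministic polynomial-time $O(N^{1-a})$-space algorithm that, on every satisfiable 3-bounded 2CNF formula with $N$ variables, outputs an assignment violating $O(N^{1-a})$ clauses.
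\end{definition}

Nothing is lost by using one constant for both the space and the error, since two different constants can be replaced by the smaller one.

Our main result is that \emph{approximate LSH is equivalent to LSH} (Theorem \ref{thm:main}). Thus, under LSH, the task above cannot be done in polynomial time even with $N^{0.999}$ space. The same theorem gives a second equivalent statement, in which an acyclic graph is to be ordered with few backward edges.

The reduction is quantitative. If the space and the error are both $O(N/g(N))$, for a nondecreasing log-space computable function $g(N)\le N$, then connectivity in directed graphs of degree at most three can be decided exactly in polynomial time and $O(n\log n/g(n)^{1/4})$ space (Theorem \ref{thm:quant}). Any such algorithm with $g(N)=2^{\omega(\sqrt{\log N})}$ would improve the bound of Barnes et al.\ on these graphs.

\subsection{Three Applications to Bipartite Graphs}

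In Section \ref{sec:appl}, we turn to $N$-vertex bipartite graphs of degree at most three. For every constant $a\in(0,1)$, we show that polynomial time and $O(N^{1-a})$ space do not suffice for the following tasks.

(1) Under LSH, no deterministic algorithm finds a vertex cover whose size is within $O(N^{1-a})$ of the minimum (Theorem \ref{thm:cover}).

(2) Under LSH, no deterministic algorithm finds a matching whose size is within $O(N^{1-a})$ of the maximum (Theorem \ref{thm:matching}).

(3) Under LSH for bounded-error randomized algorithms, no algorithm, even a randomized one, estimates the size of a maximum matching to within $O(N^{1-a})$ (Theorem \ref{thm:size}).

\subsection{Our Method and Earlier Work}

The closest earlier result is Yamakami's lower bound \cite{Yam17} for Tantau's maximum hot potato problem \cite{Tan07}. Under LSH, that problem has no polynomial-time $(1+1/k)$-approximation scheme using $O(k^{1/3}\log n)$ space. For the problems considered here, the same hypothesis excludes $O(k^cN^{1-a})$ space for all constants $c\ge0$ and $a>0$ (Corollary \ref{cor:scheme}).

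On the algorithmic side, Biswas and Raman \cite{BR21} achieved the ratio $\sqrt2/2$ for Max2SAT in logarithmic space. Yoshida \cite{Yos26} showed that satisfiability of bounded-degree 2CNF formulas can be tested at any constant distance with $\widetilde O(N^{1/2+\gamma})$ queries, for every fixed $\gamma>0$. Those results allow a constant fraction of the clauses as error. Ours concern a fraction $N^{-a}$ with $a$ arbitrarily small.

We do not transform a single instance into one with a gap. Instead, we show that an approximation algorithm gives a short description of the set of vertices reachable in a graph. The description has two parts. The first is a small set of vertices that forces the output of the algorithm to be informative, and the second is a list of corrections. Finding the description requires knowing the reachable set already. We escape this circularity by advancing through a layered graph one layer at a time.

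Several ingredients come from elsewhere. The passage from long paths to short ones by storing a sparse set of vertices is due to Barnes et al.\ \cite{BBRS98}. Compressing reachability information level by level is an idea of Doron, Pyne, Tell, and Williams \cite{DPTW25}, whose compression comes from the failure of a pseudorandom generator. Our practice of storing a vertex only when it accounts for many others resembles the fingerprints of Kleitman and Winston \cite{KW82}. The gadgets for bounding occurrences \cite{Tov84}, for bounding degrees, and for expressing disjoint paths by matchings (see, e.g., \cite{CSV84}) are standard. The steps that we believe to be new are Proposition \ref{prop:cutcode} and Lemma \ref{lem:counts}, which recover an exact set from approximate cuts and from approximate counts, respectively.

\section{Basic Notions and Conventions}\label{sec:prelim}

We write $[M]=\{1,\ldots,M\}$. A machine has a read-only input tape, a write-once output tape, and work tapes, and only the work tapes count toward its space. DTM abbreviates deterministic Turing machine. A randomized machine tosses fresh coins and must store any coin that it wishes to see again.

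A 2CNF formula may contain unit clauses. In a formula with $N$ variables, each variable has a name of $O(\log N)$ bits. Hence the polylogarithmic factor allowed in the original formulation of LSH can be absorbed into the exponent.

A path may have length $0$. An \emph{ancestor} of a vertex $v$ is a vertex with a path to $v$, so $v$ is its own ancestor. Descendants are defined likewise. An edge $(u,v)$ \emph{leaves} a set $U$ if $u\in U$ and $v\notin U$. We write $H[W]$ for the subgraph of $H$ induced by $W$, and $\dist(S,v)$ for the length of a shortest path from a set $S$ to $v$. The problem $\dstcon$ asks whether there is a path from $s$ to $t$ in a directed graph in which every vertex has indegree plus outdegree at most three.

\begin{lemma}[Yamakami \cite{Yam17}]\label{lem:yam}
LSH fails if and only if, for some constant $a>0$, a DTM solves $\dstcon$ on $n$ vertices in polynomial time and $O(n^{1-a})$ space.
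\end{lemma}

We recall why the second condition implies the first. The \emph{implication graph} of a formula has edges $(\overline{x},y)$ and $(\overline{y},x)$ for each clause $x\vee y$, and an edge $(\overline{x},x)$ for each unit clause $x$. For a 3-bounded formula it has $2N$ vertices, each of degree at most three. The formula is unsatisfiable exactly when some literal and its negation lie in the same strongly connected component \cite{APT79}.

\emph{Randomized LSH} is the statement of LSH with bounded-error randomized machines in place of DTMs. By the preceding reduction and majority voting, it fails if such a machine solves $\dstcon$ in polynomial time and $O(n^{1-a})$ space. By Adleman's argument \cite{Adl78}, randomized LSH follows from the nonuniform version of LSH \cite{Yam18}, in which machines may read polynomially long advice. We use it only in Theorem \ref{thm:size}.

We often run a machine on an input that is not stored, recomputing each input symbol on demand. Similarly, we read an output symbol by running the machine again. All such simulations in this paper are nested to constant depth. They therefore preserve polynomial time, and the space bounds add up, with a logarithmic overhead.

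Finally, a \emph{saving function} is a nondecreasing integer function $g$ with $1\le g(N)\le N$ that is computable from $1^N$ in logarithmic space. An example is $\lfloor N^{1/c}\rfloor$ for a positive integer $c$.

\section{Short Codes for Reachable Sets}\label{sec:codes}

A \emph{network} of order $M$ is an acyclic directed graph $H$ on $[M]$ in which all indegrees and all outdegrees are at most four. For a set $S$ of \emph{sources}, $R(H,S)$ denotes the set of vertices reachable from $S$.

\begin{definition}\label{def:code}
A \emph{reachability code} with space $s(M)$ is a pair of DTMs, an \emph{encoder} and a \emph{decoder}, both running in time polynomial in $M$ and in space $s(M)$. Given a network $H$ of order $M$, a set $S$, and a membership oracle for $R(H,S)$, the encoder leaves a string $c$ on a work tape. Given $(H,S,c,v)$ and no oracle, the decoder decides whether $v\in R(H,S)$.

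In a \emph{randomized} reachability code, both machines may toss coins. With probability at least $1-2^{-M}$, the encoder must produce a string $c$ such that, for each $v$, the decoder errs with probability at most $2^{-M}$.
\end{definition}

Although the encoder is told the answer, a reachability code suffices to solve the connectivity problem.

\begin{proposition}\label{prop:sweep}
Let $h$ be a saving function. If there is a reachability code with space $O(M\log M/h(M))$, then a DTM solves $\dstcon$ in polynomial time and $O(n\log n/\sqrt{h(n)})$ space. A randomized code gives a bounded-error randomized machine with the same bounds.
\end{proposition}

\begin{proof}
Let $(G,s,t)$ be an instance with $G=(V,E)$ and $|V|=n$. Put $L=\lceil\sqrt{h(n)}\rceil$ and $M=(2L+2)n$. Since $h(M)\ge h(n)$, the code uses $O(n\log n/\sqrt{h(n)})$ space on networks of order $M$.

(1) We first show how to test whether $\dist(S,v)\le j$, for a stored set $S\subseteq V$ and any $j\le 2L+1$. For $0\le i\le 2L+1$, let $H_i$ have vertex set $V\times\{0,\ldots,2L+1\}$. It has an edge from $(u,j-1)$ to $(v,j)$ whenever $1\le j\le i$ and either $u=v$ or $(u,v)\in E$. This is a network of order $M$. The set reachable in it from $S\times\{0\}$ is
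\[
R_i=\{(v,j)\mid j\le i,\ \dist(S,v)\le j\}.
\]
Membership in $R_0$ is known, so we can run the encoder on $H_0$ to obtain a string $c_0$. Suppose that we hold $c_i$. The set $R_{i+1}$ consists of $R_i$ and the vertices of layer $i+1$ that have an in-neighbor in $R_i$. Hence at most four calls to the decoder with $c_i$ decide membership in $R_{i+1}$. We run the encoder on $H_{i+1}$, answer its queries in this way, obtain $c_{i+1}$, and erase $c_i$.

Decoding $c_{i+1}$ makes no reference to $c_i$, so the depth of nesting does not grow with $i$. Each of the $2L+2$ stages takes polynomial time, and $c_{2L+1}$ answers our test.

(2) To handle long paths, start with $S=\{s\}$. As long as some vertex $v$ has $\dist(S,v)=2L+1$, find a vertex $u$ with $\dist(S,u)\le L+1$ and $\dist(\{u\},v)\le L$, and add $u$ to $S$. Such a vertex lies on a shortest path from $S$ to $v$, and (1) allows us to find one by exhaustive search.

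A shortest path from $u$ to $v$ has exactly $L+1$ vertices. All of them were at distance more than $L$ from $S$ before $u$ was added, and all are within distance $L$ afterwards. Hence $|S|\le 1+n/(L+1)$ throughout, and $S$ fits in the stated space. When the loop stops, the vertices reachable from $s$ are exactly those within distance $2L$ of $S$. One more test decides the instance.

In the randomized case, we make polynomially many calls to the encoder and the decoder. Each call fails with probability at most $2^{-M}$ if it receives correct data, so a union bound completes the proof.
\end{proof}

Our codes use the following standard way of cutting a forest into pieces. Forest edges are directed away from the roots.

\begin{lemma}\label{lem:mark}
Let $K\ge1$, and let a rooted forest on $B$ elements of $[M]$ be given by oracles for membership and for parents. In polynomial time and $O((1+B/K)\log M)$ space, one can choose at most $B/K$ non-root vertices with the following property. Call these vertices and the roots \emph{marked}, and let $\pi_v$ be the path to $v$ from its nearest marked ancestor. Then every edge lies on fewer than $K$ of the paths $\pi_v$.
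\end{lemma}

\begin{proof}
Initially only the roots are marked. The \emph{piece} of an unmarked vertex $v$ is the set of its descendants $w$ such that the path from $v$ to $w$ contains no marked vertex. While some piece has at least $K$ elements, mark a deepest vertex having such a piece. Depths and sizes of pieces are found by following parent pointers, so only the new marks need to be stored.

Pieces never grow. Thus, once the loop marks $v$, it marks no descendant of $v$ later. The pieces of the chosen vertices, each taken at the moment of marking, are therefore disjoint. So there are at most $B/K$ of them.

At the end, an edge entering a marked vertex lies on no path $\pi_w$. An edge entering an unmarked vertex $v$ lies on $\pi_w$ exactly when $w$ is in the piece of $v$, which has fewer than $K$ elements.
\end{proof}

\section{The Equivalence of LSH and Approximate LSH}\label{sec:main}

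\subsection{The Main Theorem}

We consider two search problems. Each has a size parameter $N$ and a measure of error.

\medskip
\noindent{\sc Nearly Satisfying Assignment Problem} ({\sc Near-2SAT}$_3$):
\begin{itemize}
\item[$\circ$] {\sc Instance:} a satisfiable 3-bounded 2CNF formula with $N$ variables.
\item[$\circ$] {\sc Solution:} a truth assignment.
\item[$\circ$] {\sc Error:} the number of violated clauses.
\end{itemize}

\noindent{\sc Nearly Topological Ordering Problem} ({\sc Near-Order}):
\begin{itemize}
\item[$\circ$] {\sc Instance:} an acyclic directed graph whose vertices and edges number $N$ in total.
\item[$\circ$] {\sc Solution:} a list containing every vertex once.
\item[$\circ$] {\sc Error:} the number of \emph{backward} edges, that is, edges $(u,v)$ with $v$ listed before $u$.
\end{itemize}

\begin{theorem}\label{thm:main}
The three statements below are equivalent.
\begin{enumerate}
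\item LSH.
\item Approximate LSH.
\item For no constant $a\in(0,1)$ does a polynomial-time $O(N^{1-a})$-space DTM solve {\sc Near-Order} with error $O(N^{1-a})$.
\end{enumerate}
\end{theorem}

The difficult direction is a special case of the next theorem.

\begin{theorem}\label{thm:quant}
Let $g$ be a saving function. Suppose that a polynomial-time $O(N/g(N))$-space DTM solves {\sc Near-2SAT}$_3$ or {\sc Near-Order} with error $O(N/g(N))$. Then a DTM solves $\dstcon$ in polynomial time and $O(n\log n/g(n)^{1/4})$ space.
\end{theorem}

Both problems enter the proof only through the following notion.

\begin{definition}
Let $b(M)$ be an integer function, computable from $1^M$ in logarithmic space, with $1\le b(M)\le 4M$. A \emph{$b$-cut finder} is a polynomial-time DTM that receives a network $H$ of order $M$ and sets $P,Q\subseteq[M]$ such that no path leads from $P$ to $Q$. It outputs a set $U$ such that $P\subseteq U$, $U\cap Q=\varnothing$, and at most $b(M)$ edges leave $U$.
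\end{definition}

We need two supporting propositions.

\begin{proposition}\label{prop:tocut}
Under the assumption of Theorem \ref{thm:quant}, there is a $b$-cut finder with $b(M)=O(M/g(M))$ that uses $O(M/g(M)+\log M)$ space.
\end{proposition}

\begin{proposition}\label{prop:cutcode}
If there is a $b$-cut finder using space $s(M)$, then there is a reachability code with space $O(s(M)+\sqrt{M\,b(M)}\,\log M)$.
\end{proposition}

We first derive the two theorems from them.

\begin{proof}[Proof of Theorem \ref{thm:quant}]
The two propositions give a reachability code with space $O(M\log M/\sqrt{g(M)})$. Apply Proposition \ref{prop:sweep} with $h=\lfloor\sqrt g\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
($1\Rightarrow2$ and $1\Rightarrow3$) Suppose that (2) or (3) fails with constant $a$. Take an integer $c\ge1/a$ and apply Theorem \ref{thm:quant} with $g(N)=\lfloor N^{1/c}\rfloor$. By Lemma \ref{lem:yam}, LSH fails.

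($2\Rightarrow1$ and $3\Rightarrow1$) Suppose that LSH fails. Then $\dstcon$ is solvable in polynomial time and $O(n^{1-a})$ space for some $a\in(0,1)$. We solve both search problems with error $0$ within the same bounds.

For a literal $x$ of a satisfiable 3-bounded formula, let $\kappa(x)$ be the following pair: the number of descendants of $x$ in the implication graph, and the least literal in the strongly connected component of $x$. We compute $\kappa(x)$ by connectivity tests and compare pairs lexicographically. Every edge $(x,y)$ satisfies $\kappa(y)\le\kappa(x)$, and satisfiability gives $\kappa(x)\ne\kappa(\overline x)$. Make $x$ true exactly when $\kappa(x)<\kappa(\overline x)$. If $x$ is true and $(x,y)$ is an edge, then $(\overline y,\overline x)$ is also an edge, so
\[
\kappa(y)\le\kappa(x)<\kappa(\overline x)\le\kappa(\overline y).
\]
Hence $y$ is true, and all clauses are satisfied.

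Connectivity in a graph with $N$ vertices and edges in total reduces to $\dstcon$ on $O(N)$ vertices, by replacing each vertex with a directed cycle that has one vertex per incident edge. We can therefore list the vertices of an acyclic graph in nonincreasing order of their numbers of descendants, breaking ties by name. This list has no backward edge.
\end{proof}

\subsection{From Approximate Solutions to Cuts}

\begin{proof}[Proof of Proposition \ref{prop:tocut}]
Let $(H,P,Q)$ be an input for a cut finder. In both cases below, the instance that we construct is log-space computable and has $M\le N\le 9M$. Hence both the space of the assumed algorithm and its error $e$ are $O(M/g(M))$.

(1) Consider {\sc Near-2SAT}$_3$. For each vertex $v$, take nine variables $v_1,\ldots,v_9$ and the nine clauses expressing the cycle of implications $v_1\to v_2\to\cdots\to v_9\to v_1$. If $(u,v)$ is the $i$th edge out of $u$ and the $j$th edge into $v$, add the clause $u_i\to v_{4+j}$. Add the unit clause $v_9$ for each $v\in P$ and the unit clause $\overline{v_9}$ for each $v\in Q$. The formula is 3-bounded. It is satisfied by making true exactly the variables of the vertices in $R(H,P)$.

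Let $\tau$ be an assignment with error $e$, and put
\[
U=(\{v\mid\tau(v_9)=1\}\cup P)\setminus Q.
\]
Call $v$ \emph{spoiled} if $\tau$ violates its unit clause or a clause of its cycle. If $v$ is not spoiled, its nine variables agree, and they are true exactly when $v\in U$. An edge leaving $U$ therefore has a spoiled endpoint or a violated clause of its own. Each vertex meets at most eight edges, so at most $8e$ edges leave $U$.

(2) Consider {\sc Near-Order}. Add to $H$ a vertex $z$, an edge $(q,z)$ for each $q\in Q$, and an edge $(z,p)$ for each $p\in P$. The graph remains acyclic because no path of $H$ leads from $P$ to $Q$.

Given a list with error $e$, let $U_0$ be the set of vertices listed after $z$, and put $U=(U_0\cup P)\setminus Q$. Every edge of $H$ that leaves $U_0$ is backward. Every vertex on which $U$ and $U_0$ differ is joined to $z$ by a backward edge, and moving it creates at most four leaving edges. So at most $4e$ edges of $H$ leave $U$.
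\end{proof}

\subsection{From Cuts to Exact Reachable Sets}

It remains to prove Proposition \ref{prop:cutcode}. Even if $P\subseteq R$ and $Q\cap R=\varnothing$ for the reachable set $R$, the output $U$ of a cut finder may be far from $R$ in two ways. It may omit a large part of $R$ at the price of a few edges. It may also contain many unreachable vertices at no price at all.

We repair the first defect by enlarging $P$. The second cannot be removed by a small set $Q$, as isolated vertices show. We can arrange, however, that every unreachable vertex that survives has few surviving ancestors. The decoder then recognizes it by a short backward search.

Since the cut finder may answer quite differently after every change of $P$ or $Q$, we measure progress by two quantities that do not depend on it.

\begin{proof}[Proof of Proposition \ref{prop:cutcode}]
Fix $H$ and $S$. Write $R=R(H,S)$ and $b=b(M)$, and put $K=\lceil\sqrt{M/b}\,\rceil$. Both $Kb$ and $M/K$ are $O(\sqrt{Mb})$.

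Call a family of paths \emph{light} if no edge lies on more than $K$ of them. Let $\Phi(P)$ be the largest size of a light family of paths that start in $P$ and have distinct last vertices. Let $\Psi(Q)$ be the largest size of a light family of paths that end in $Q$ and have distinct first vertices. Both numbers lie between $0$ and $M$. They appear only in the analysis.

\smallskip
(1) \emph{The encoder.} It maintains sets $P$ and $Q$ with $S\subseteq P\subseteq R$ and $Q\cap R=\varnothing$, so that no path leads from $P$ to $Q$. It stores only $P\setminus S$ and $Q$. Initially $P=S$ and $Q=\varnothing$. In each round, let $U$ be the output of the cut finder on $(H,P,Q)$. This set is not stored; we recompute it for each membership test. The encoder counts $R\setminus U$ and distinguishes two cases.

\smallskip
\emph{Case A: $|R\setminus U|\ge 2Kb$.} We grow a forest on a set $X\subseteq R\setminus U$, starting from $X=\varnothing$ and stopping when $|X|=2Kb$. At each step, choose a vertex of $R\setminus(U\cup X)$ with an in-neighbor in $U\cup X$, and add it to $X$. Such a vertex exists: take a path from $S\subseteq U$ to any vertex of $R\setminus(U\cup X)$, and consider its first vertex outside $U\cup X$. If the chosen vertex has an in-neighbor in $U$, make it a root. Otherwise, make it a child of an in-neighbor in $X$.

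Every root is the head of an edge leaving $U$, so there are at most $b$ roots. Lemma \ref{lem:mark} marks at most $2b$ further vertices. Add all marked vertices to $P$, erase the forest, and begin a new round.

\smallskip
\emph{Case B: $|R\setminus U|<2Kb$.} Store $X=R\setminus U$, and start with $Y=Q'=\varnothing$. Throughout, write
\[
W=(U\cup X)\setminus Y.
\]
Repeat the following step as long as $|Q'|<2b$ and some vertex $v\in W\setminus R$ has at least $K$ ancestors in $H[W]$. Search backward from $v$ in $H[W]$ until exactly $K$ vertices, including $v$, have been found. They form a tree directed toward $v$. Add these vertices to $Y$, and add $v$ to $Q'$.

An ancestor of an unreachable vertex is unreachable. Hence the trees found here are disjoint subsets of $U\setminus R$, and $R\subseteq W$ holds at all times.

If the loop ends with $|Q'|=2b$, add $Q'$ to $Q$, erase $X$ and $Y$, and begin a new round. Otherwise, stop with the string
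\[
c=(P\setminus S,\ Q,\ X,\ Y).
\]

\smallskip
(2) \emph{Progress.} We claim that a round of Case A increases $\Phi(P)$ by at least $Kb$. Take a light family attaining the old value. Its paths start in $P\subseteq U$, so every path that is not contained in $U$ uses an edge leaving $U$. There are at most $Kb$ such paths, and we discard them.

Now add the $2Kb$ paths $\pi_v$, $v\in X$, given by Lemma \ref{lem:mark}. They start in the new set $P$ and form a light family. They avoid $U$ entirely, so they share no vertex with the retained paths. The combined family is therefore light and has distinct last vertices. This proves the claim.

Similarly, a round of Case B that does not stop increases $\Psi(Q)$ by at least $Kb$. Take a light family attaining the old value. Its paths end in $Q$, outside $U$, so every path that meets $U$ uses an edge leaving $U$. Discard these at most $Kb$ paths.

For each of the $2Kb$ vertices of $Y$, add the path from it to $Q'$ within its tree. The trees are disjoint and have $K$ vertices each, so the new paths form a light family. They lie inside $U$ and hence share no vertex with the retained paths.

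Case A leaves $Q$ unchanged, and Case B leaves $P$ unchanged. Before the last round, each case therefore occurs at most $M/(Kb)$ times. Consequently,
\[
|P\setminus S|\le 3M/K,\qquad |Q|\le 2M/K,\qquad |X|,|Y|\le 2Kb.
\]
The encoder runs in polynomial time. It stores $O(\sqrt{Mb})$ names of vertices in addition to the work space of the cut finder.

\smallskip
(3) \emph{The decoder.} From $(H,S,c)$ it can run the cut finder on the final triple $(H,P,Q)$ and thus test membership in $W$. It accepts $v$ exactly when $v\in W$ and at least one of the following holds:
\begin{itemize}
\item[(i)] some ancestor of $v$ in $H[W]$ belongs to $S$;
\item[(ii)] $v$ has at least $K$ ancestors in $H[W]$.
\end{itemize}
A backward search that stops after finding $K$ vertices checks this condition within the stated space.

If $v\in R$, then a path from $S$ to $v$ lies in $R\subseteq W$, so $v\in W$ and (i) holds. If $v\in W\setminus R$, then (i) fails by the definition of $R$. Condition (ii) also fails, since the last loop of the encoder ended with $|Q'|<2b$. Thus the decoder accepts exactly the vertices of $R$.
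\end{proof}

\section{Three Applications to Bipartite Graphs}\label{sec:appl}

We write $\nu(G)$ for the size of a maximum matching of a bipartite graph $G$. By K\H{o}nig's theorem, it is also the size of a minimum vertex cover. The \emph{error} of a matching, of a vertex cover, or of an integer estimate is the distance of its size or value from $\nu(G)$. A graph is \emph{subcubic} if its maximum degree is at most three.

Decreasing $a$ only weakens the requirements on an algorithm. In the proofs of this section, we therefore assume that $1/a$ is an integer. The following standard splitting lets us disregard degrees.

\begin{lemma}\label{lem:split}
From a bipartite graph $G$ with $n$ vertices and $m$ edges, one can compute in logarithmic space an integer $r$ and a subcubic bipartite graph $G'$ with between $n$ and $n+4m$ vertices such that $\nu(G')=\nu(G)+r$. A matching or vertex cover of $G'$ can be converted in logarithmic space into one of $G$ with no larger error.
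\end{lemma}

\begin{proof}
Replace each vertex $v$ of degree $d_v\ge1$ by a path on $2d_v-1$ vertices. Call the vertices in odd positions its \emph{ports}, and attach one original edge to each port. Let $r$ be the sum of the numbers $d_v-1$. After any one port is deleted, the rest of its path has a perfect matching of size $d_v-1$. Hence $\nu(G')\ge\nu(G)+r$.

Suppose that a matching $\mu$ of $G'$ uses $k_v$ original edges at the ports of $v$. It then has at most $d_v-1-\max\{k_v-1,0\}$ edges in the path of $v$. Keep an original edge of $\mu$ only if it is the first such edge at both of its endpoints in $G$. This gives a matching of $G$ of size at least $|\mu|-r$. In particular, $\nu(G')=\nu(G)+r$.

A vertex cover $Z$ of $G'$ has at least $d_v-1$ vertices in the path of $v$, and at least $d_v$ if it contains a port of $v$. So the vertices having a port in $Z$ form a cover of $G$ of size at most $|Z|-r$.
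\end{proof}

\subsection{Nearly Minimum Vertex Covers}

\begin{theorem}\label{thm:cover}
Assume LSH, and let $a\in(0,1)$. No polynomial-time $O(N^{1-a})$-space DTM finds a vertex cover with error $O(N^{1-a})$ in every subcubic bipartite graph with $N$ vertices.
\end{theorem}

\begin{proof}
We turn such a machine into a cut finder. Given $(H,P,Q)$, take two adjacent vertices $v^-$ and $v^+$ for each vertex $v$ of $H$. Join $u^+$ to $v^-$ for each edge $(u,v)$. Attach a pendant vertex $v^*$ to $v^-$ if $v\in P$, and to $v^+$ if $v\in Q$.

This bipartite graph has a matching of size $M$. It also has a cover of size $M$, consisting of $v^-$ for $v\in R(H,P)$ and $v^+$ for all other $v$. By Lemma \ref{lem:split}, the assumed machine yields a cover $Z$ of size $M+e$ with $e=O(M^{1-a})$.

Call $v$ \emph{spoiled} if $Z$ contains more than one of $v^-,v^+,v^*$. At most $e$ vertices are spoiled. Put $U=(\{v\mid v^-\in Z\}\cup P)\setminus Q$. For an unspoiled vertex $v$, the pendant edges ensure that $v\in U$ exactly when $v^-\in Z$.

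Let $(u,v)$ be an edge with unspoiled endpoints and $u\in U$. Then $u^+\notin Z$, so $v^-\in Z$ and $v\in U$. Hence at most $8e$ edges leave $U$. Proposition \ref{prop:cutcode} now gives a reachability code with space $O(M^{1-a/2}\log M)$. By Proposition \ref{prop:sweep} and Lemma \ref{lem:yam}, LSH fails.
\end{proof}

\subsection{Nearly Maximum Matchings}

\begin{theorem}\label{thm:matching}
Assume LSH, and let $a\in(0,1)$. No polynomial-time $O(N^{1-a})$-space DTM finds a matching with error $O(N^{1-a})$ in every subcubic bipartite graph with $N$ vertices.
\end{theorem}

The proof uses a graph whose matching number counts reachable vertices. Fix a network $H$ of order $M$, a set $S$ of sources, and $K\ge1$, and write $R=R(H,S)$. Give each vertex of $R\setminus S$ its least in-neighbor in $R$ as its parent. Since $H$ is acyclic, this defines a forest on $R$ with roots $S$. Let $P$ be the set of vertices marked by Lemma \ref{lem:mark}. Then $S\subseteq P\subseteq R$ and $|P\setminus S|\le M/K$, and an encoder can compute $P\setminus S$ using its oracle.

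For $T\subseteq[M]$, we define a bipartite graph $G_T$. Its left vertices are $v_i^+$ for $v\in[M]$ and $i\in[4K]$. Its right vertices are $v_i^-$ for $v\notin P$ and $i\in[4K]$, together with a \emph{terminal} $v^*$ for each $v\in T$. For all $i,j\in[4K]$, it has the following edges:
\begin{itemize}
\item[$\circ$] $\{v_i^+,v_i^-\}$ for $v\notin P$;
\item[$\circ$] $\{u_i^+,v_j^-\}$ for each edge $(u,v)$ of $H$ with $v\notin P$;
\item[$\circ$] $\{v_i^+,v^*\}$ for $v\in T$.
\end{itemize}
The edges of the first kind form a matching $\mu_0$. The graph has $O(MK^2)$ vertices and edges, and it is log-space computable from $(H,P,T,1^K)$.

\begin{lemma}\label{lem:gadget}
Every augmenting path for $\mu_0$ in $G_T$ ends at a terminal $v^*$ with $v\in R$. Moreover, $\nu(G_T)=|\mu_0|+|T\cap R|$.
\end{lemma}

\begin{proof}
The vertices missed by $\mu_0$ are the terminals and the left copies of the vertices of $P$. An augmenting path therefore runs from such a copy to a terminal $v^*$, and it traces a path of $H$ from $P$ to $v$. This proves the first assertion.

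For any matching $\mu$, at least $|\mu|-|\mu_0|$ components of $\mu\triangle\mu_0$ are augmenting paths for $\mu_0$. Hence $|\mu|\le|\mu_0|+|T\cap R|$.

Conversely, each vertex of $H$ lies on at most $1+4(K-1)\le4K$ of the paths $\pi_v$ from Lemma \ref{lem:mark}. Give different indices in $[4K]$ to the paths through the same vertex. Only the first vertex of $\pi_v$ belongs to $P$. Thus the paths $\pi_v$ with $v\in T\cap R$ lift to vertex-disjoint augmenting paths in $G_T$.
\end{proof}

From now on, let $K=\lceil M^{a/4}\rceil$. Then $P\setminus S$ occupies $O(M^{1-a/4}\log M)$ bits. The subcubic graph that Lemma \ref{lem:split} produces from $G_T$ has $N=O(MK^2)$ vertices, and so
\begin{equation}\label{eq:size}
N^{1-a}=O(M^{1-a}K^2)=O(M^{1-a/2}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:matching}]
Suppose that such a DTM exists, and take $T=[M]$. By Lemma \ref{lem:split} and (\ref{eq:size}), we obtain in $O(M^{1-a/2})$ space a matching $\mu$ of $G_T$ with error $e=O(M^{1-a/2})$.

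Let $R'$ be the set of vertices $v$ for which the component of $v^*$ in $\mu\triangle\mu_0$ is an augmenting path for $\mu_0$. Given $H$ and $P$, we can test membership in $R'$ by walking along this component and recomputing $\mu$ at each step. By Lemma \ref{lem:gadget}, we have $R'\subseteq R$ and $|R'|\ge|\mu|-|\mu_0|=|R|-e$.

The pair $(P\setminus S,\ R\setminus R')$ thus gives a reachability code with space $O(M^{1-a/4}\log M)$. By Proposition \ref{prop:sweep} and Lemma \ref{lem:yam}, LSH fails.
\end{proof}

We can restate our deterministic lower bounds in terms of approximation schemes.

\begin{corollary}\label{cor:scheme}
Assume LSH, and fix $a\in(0,1)$ and $c\ge0$. No DTM that receives an instance and an integer $k\ge1$, runs in time polynomial in $N$ and $k$, and uses $O(k^cN^{1-a})$ space performs any of the following tasks on all instances:
\begin{enumerate}
\item satisfying all but a $1/k$ fraction of the clauses of a satisfiable 3-bounded 2CNF formula;
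\item ordering an acyclic graph so that at most a $1/k$ fraction of its edges are backward;
\item finding a $(1+1/k)$-approximate minimum vertex cover, or a $(1+1/k)$-approximate maximum matching, of a subcubic bipartite graph.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose a positive rational $a'\le a/(c+1)$ and set $k=\lceil N^{a'}\rceil$. The space and the error are then both $O(N^{1-a'})$. Apply Theorem \ref{thm:main}, \ref{thm:cover}, or \ref{thm:matching}.
\end{proof}

\subsection{Estimating the Size of a Maximum Matching}

So far, our decoders have examined an entire approximate solution. In the last application, the algorithm returns only a number.

\begin{theorem}\label{thm:size}
Assume randomized LSH, and let $a\in(0,1)$. No randomized polynomial-time $O(N^{1-a})$-space machine outputs, on every subcubic bipartite graph $G$ with $N$ vertices, an estimate of $\nu(G)$ that has error $O(N^{1-a})$ with probability at least $2/3$.
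\end{theorem}

By Lemma \ref{lem:gadget}, such a machine estimates $|T\cap R|$ for sets $T$ of our choice. Recovering a subset of $[M]$ from noisy counts is the reconstruction problem of Dinur and Nissim \cite{DN03}, whose polynomial-time method tolerates noise $o(\sqrt M)$. Our noise is much larger, but we are allowed a short hint from an encoder. We construct the hint by the method of conditional expectations, applied to the \emph{error} of the estimate.

\begin{lemma}\label{lem:counts}
Let $R\subseteq[M]$, let $b\in[M]$, and put $q=\lceil\sqrt{Mb}\,\rceil$. Let $A$ be a randomized procedure that maps sets $T\subseteq[M]$ of size $q$ to integers in $[0,M]$. Suppose that the mean $F(T)$ of $A(T)$ is within $b$ of $|T\cap R|$ for every such $T$.

Then a randomized encoder with access to $R$ and $A$ produces, with probability at least $1-2^{-M}$, a string from which a randomized decoder with access only to $A$ decides membership in $R$ with error probability at most $2^{-M}$. Apart from the calls to $A$, both use polynomial time and $O(q\log M)$ space.
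\end{lemma}

\begin{proof}
Divide $[M]$ into nonempty intervals $V_1,\ldots,V_q$, each of size at most $\lceil M/q\rceil$. Let $\chi$ be the characteristic function of $R$. For $y=(y_1,\ldots,y_q)\in V_1\times\cdots\times V_q$, write $F(y)$ for $F(\{y_1,\ldots,y_q\})$, and put
\[
D(y)=F(y)-\sum_{i=1}^q\chi(y_i)\in[-b,b].
\]

(1) \emph{Choosing representatives.} The encoder chooses $x_1\in V_1,\ldots,x_q\in V_q$ in turn. Suppose that $x_1,\ldots,x_{j-1}$ are fixed. For $v\in V_j$, let $F_j(v)$ and $D_j(v)$ be the expectations of $F$ and $D$ at
\[
(x_1,\ldots,x_{j-1},v,y_{j+1},\ldots,y_q),
\]
where the $y_i\in V_i$ are independent and uniform.

Put $\eta=1/(32M)$. By Hoeffding's inequality, polynomially many samples estimate either expectation to within $\eta$, with failure probability at most $2^{-M}/(3M)$. We need to store only one sample and a running sum. Estimating $F_j(v)$ does not require access to $R$. The encoder will make at most $3M$ estimates and the decoder two. In the rest of the proof, we assume that all of them are accurate. The encoder aborts if it would ever exceed its space bound.

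The encoder takes for $x_j$ an element of $V_j$ with the largest estimate of $D_j$. For $v\in V_j$, define
\[
\delta(v)=D_j(x_j)-D_j(v).
\]
Then $\delta(v)\ge-2\eta$.

\smallskip
(2) \emph{Few vertices have large $\delta$.} For $j>1$, the average of $D_j$ over $V_j$ is $D_{j-1}(x_{j-1})$. For $j=1$, it is the mean $\mathbb{E}[D]$ over the whole product. Hence the following sum telescopes:
\[
\sum_{j=1}^q\frac1{|V_j|}\sum_{v\in V_j}\delta(v)=D(x_1,\ldots,x_q)-\mathbb{E}[D]\le2b.
\]
The numbers $\delta(v)+2\eta$ are nonnegative, so
\[
\sum_{v\in[M]}(\delta(v)+2\eta)\le\lceil M/q\rceil\,(2b+2\eta q)\le\frac{2M}{q}\cdot3b\le6q.
\]
In particular, at most $48q$ vertices have $\delta(v)>1/8$.

The encoder now estimates each $\delta(v)$ to within $2\eta\le1/16$. It declares $v$ \emph{exceptional} if the estimate exceeds $1/4$. There are at most $48q$ exceptional vertices, and every other vertex has $|\delta(v)|\le5/16$. The encoder's string lists $x_1,\ldots,x_q$ and the exceptional vertices, each with its value of $\chi$.

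\smallskip
(3) \emph{Decoding.} An exceptional vertex is looked up in the list. For $v\in V_j$, the quantity $F_j(v)-D_j(v)-\chi(v)$ does not depend on $v$. Therefore
\[
F_j(v)-F_j(x_j)+\chi(x_j)=\chi(v)-\delta(v).
\]
The decoder estimates the left side to within $1/16$. If $v$ is not exceptional, the result is within $3/8$ of $\chi(v)$, and rounding recovers $\chi(v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Suppose that such a machine exists. We construct a randomized reachability code. The encoder first computes and stores $P\setminus S$, as in the previous subsection.

Define $A(T)$ as follows. Run the assumed machine on the subcubic graph obtained from $G_T$. Subtract $|\mu_0|$ and the integer $r$ of Lemma \ref{lem:split}, and truncate the result to $[0,M]$. Return the median of $O(\log M)$ independent such runs.

By Lemma \ref{lem:gadget} and (\ref{eq:size}), the value $A(T)$ is within $O(M^{1-a/2})$ of $|T\cap R|$ with probability at least $1-1/M$. Its mean therefore satisfies the assumption of Lemma \ref{lem:counts} for some $b=O(M^{1-a/2})$. The procedure $A$ runs in polynomial time and $O(M^{1-a/2})$ space. It needs only $H$, $P$, and $T$, so the decoder can run it too.

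The set $P\setminus S$ and the string of Lemma \ref{lem:counts} together give a randomized reachability code with space $O(M^{1-a/4}\log M)$. By Proposition \ref{prop:sweep}, a bounded-error machine solves $\dstcon$ in polynomial time and $O(n^{1-a/8}\log n)$ space. This contradicts randomized LSH.
\end{proof}

\section{A Short Discussion and Open Questions}

We have shown that LSH, although it is stated for an exact decision problem, already expresses the hardness of satisfying all but $N^{1-a}$ clauses of a satisfiable formula. Both Proposition \ref{prop:cutcode} and Lemma \ref{lem:counts} remove an additive error $b$ on $M$ elements at the cost of $O(\sqrt{Mb}\log M)$ stored bits. This cost is sub-linear whenever the error is. We close with four questions that our arguments do not settle.

\begin{enumerate}
\item Theorem \ref{thm:main} concerns algorithms that output an assignment. Is LSH also equivalent to the hardness of merely distinguishing satisfiable 3-bounded formulas from those in which every assignment violates $N^{1-a}$ clauses, for every $a>0$? Lemma \ref{lem:counts} does not apply, because such a test need not provide approximate counts.

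\item Does Theorem \ref{thm:size} hold for deterministic estimators under the original, deterministic LSH? For such an estimator, our proof uses randomness only to evaluate the expectations $F_j$ and $D_j$.

\item Can the term $\sqrt{Mb}$ in Proposition \ref{prop:cutcode}, or the exponent $1/4$ in Theorem \ref{thm:quant}, be improved?

\item The results of Section \ref{sec:appl} are implications in one direction. If LSH fails, can a matching with error $O(N^{1-a})$ be found in subcubic bipartite graphs in polynomial time and $O(N^{1-a})$ space, for some $a>0$?
\end{enumerate}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{Adl78} L. Adleman. Two theorems on random polynomial time. In Proc.\ FOCS 1978, pp.\ 75--83.

\bibitem{APT79} B. Aspvall, M. F. Plass, and R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. Inform.\ Process.\ Lett.\ 8 (1979) 121--123.

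\bibitem{BBRS98} G. Barnes, J. F. Buss, W. L. Ruzzo, and B. Schieber. A sublinear space, polynomial time algorithm for directed $s$-$t$ connectivity. SIAM J. Comput.\ 27 (1998) 1273--1282.

\bibitem{BR21} A. Biswas and V. Raman. Sublinear-space approximation algorithms for Max $r$-SAT. arXiv:2107.01673, 2021.

\bibitem{CSV84} A. K. Chandra, L. Stockmeyer, and U. Vishkin. Constant depth reducibility. SIAM J. Comput.\ 13 (1984) 423--439.

\bibitem{CDK26} P. Chmel, A. Dudeja, M. Kouck\'y, I. Mertz, and N. Rajgopal. Frontier space-time algorithms using only full memory. arXiv:2602.21089, 2026.

\bibitem{Din07} I. Dinur. The PCP theorem by gap amplification. J. ACM 54 (2007), article 12.

\bibitem{DN03} I. Dinur and K. Nissim. Revealing information while preserving privacy. In Proc.\ PODS 2003, pp.\ 202--210.

\bibitem{DPTW25} D. Doron, E. Pyne, R. Tell, and R. R. Williams. When connectivity is hard, random walks are easy with non-determinism. In Proc.\ STOC 2025.

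\bibitem{KW82} D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. Discrete Math.\ 41 (1982) 167--172.

\bibitem{Tan07} T. Tantau. Logspace optimization problems and their approximability properties. Theory Comput.\ Syst.\ 41 (2007) 327--350.

\bibitem{Tov84} C. A. Tovey. A simplified NP-complete satisfiability problem. Discrete Appl.\ Math.\ 8 (1984) 85--89.

\bibitem{Yam17} T. Yamakami. The 2CNF Boolean formula satisfiability problem and the linear space hypothesis. In Proc.\ MFCS 2017, LIPIcs 83, 62:1--62:14. Extended version: arXiv:1709.10453.

\bibitem{Yam18} T. Yamakami. State complexity characterizations of parameterized degree-bounded graph connectivity, sub-linear space computation, and the linear space hypothesis. arXiv:1811.06336, 2018.

\bibitem{Yam22} T. Yamakami. Parameterized-NL completeness of combinatorial problems by short logarithmic-space reductions and immediate consequences of the linear space hypothesis. arXiv:2206.10389, 2022.

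\bibitem{Yos26} Y. Yoshida. A one-sided sublinear-query tester for bounded-degree 2SAT. arXiv:2611.16176, 2026.

\end{thebibliography}
\end{document}
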